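# STEEPEST DESCENT AND THE SADDLE POINTS OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe conjectured in 1971 that steepest descent with exact line search almost never converges to a saddle point with nonsingular Hessian. The conjecture, which is false for $C^\infty$ functions, is proved for every polynomial in any number of variables. Nonsingularity cannot be omitted: a polynomial in four variables has a stationary point with a negative Hessian eigenvalue that attracts an open set of starting points, although the gradient flow almost always avoids it.

Wolfe's note [2], a sequel to [1], left a conjecture and a rule of thumb to be tested. Both concern the procedure which seeks a minimum of $f$ on $\mathbb R^d$ by the steps
$$x_{n+1}=x_n-t_ng(x_n),\qquad g=\nabla f .$$
(Wolfe maximizes; I have reversed the signs.) *Curry's step* [3] takes for $t_n$ the first positive stationary point of $t\mapsto f(x_n-tg(x_n))$. Call a step *exact* if $t_n$ is either Curry's choice or a positive local minimizer of that function whose value is no greater than Curry's. The first local minimizer and every global minimizer on the ray are thus allowed. An *exact sequence* is made of exact steps, chosen in any way, and remains at a stationary point if it reaches one.

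The conjecture is that the procedure almost never converges to a stationary point whose Hessian is nonsingular and has a negative eigenvalue. Wolfe proved this for quadratic functions in [1]. Smoothness alone does not suffice. In the plane let $r^2=x^2+y^2$, let $\phi(r)$ be smooth and nondecreasing, equal to $-1$ for $r\le1$ and to $1$ for $r\ge2$, and put $f=x^2+\phi(r)y^2$. From any point with $r>2$ and $|y|<|x|$ the exact step lands on the saddle at the origin. (This is essentially the function used for unit steps in [4, Remark 6].) The question is therefore a global one. For polynomials it has the answer Wolfe expected, with no condition of genericity, degree or growth.

**THEOREM 1.** *Let $f$ be a real polynomial on $\mathbb R^d$.*

(a) *The points from which some exact sequence converges to a stationary point whose Hessian is nonsingular and has a negative eigenvalue form a set of Hausdorff dimension at most $d-1$, and hence of measure zero.*

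(b) *If $f(x)\to\infty$ as $|x|\to\infty$ and the Hessian is nonsingular at every stationary point, then Curry's sequence converges to a local minimizer from almost every starting point.*

The rule of thumb is that the differential equation $\dot x=-g(x)$ predicts what the procedure will do; Wolfe knew of no case in which it failed outright. A negative Hessian eigenvalue makes the trajectories of that equation almost always avoid a stationary point, whether the Hessian is singular or not. The same is true of descent with a constant step, for almost every choice of the constant [4, Remark 8 and Theorem 7]. One would thus expect nonsingularity to be superfluous in Theorem 1. It is not.

**THEOREM 2.** *There is a polynomial $f$ of degree $28$ on $\mathbb R^4$, tending to $\infty$ with $|x|$, with the following properties. The origin is an isolated stationary point, with Hessian eigenvalues $3,-1,0,0$. From every point of an open set having the origin in its closure there is exactly one exact sequence, and it converges to the origin.*

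*Moreover, for every $C^\infty$ function with the same Taylor polynomial of degree $27$ at the origin, Curry's sequence converges to the origin from such an open set.*

Theorem 1 rests on a local lemma and a global one. Call a set *thin* if its Hausdorff dimension is at most $d-1$, and write
$$P(x,t)=x-tg(x),\qquad G(x,t)=g(x)\cdot g(P(x,t)),$$
so that every exact step satisfies $G(x_n,t_n)=0$. The first lemma replaces the stable manifold theorem, which does not apply because the step is not a differentiable map at the saddle. The second deals with steps that collapse an open set, as in the example above. Polynomials can have such steps (for instance, onto a hypersurface of minimizers), but they cannot lead to the saddle.

**LEMMA 1.** *Let $f\in C^3$, and let $\bar x$ be a stationary point with nonsingular indefinite Hessian. There is a thin set $\Sigma$ containing a term of every exact sequence that converges to $\bar x$.*

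**LEMMA 2.** *Let $f$ be a real polynomial, and let $\bar x$ be as in Lemma 1. Let $t(x)$ be a real analytic solution of $G(x,t)=0$ on a ball $U\subset\mathbb R^d$, and suppose that $T(x)=P(x,t(x))$ has $\det DT\equiv0$. Then $T(U)$ lies in a closed set which does not contain $\bar x$ and which is mapped into itself by $P(\cdot,t)$ for every real $t$.*

*Proofs.* In the lemmas take $\bar x=0$ and $f(0)=0$, and let $H$ be the Hessian there. We use inequality (1) of [2]: if $A$ bounds the norm of the Hessian between $x_n$ and $x_{n+1}$, then Curry's step, and hence every exact step, gives
$$f(x_n)-f(x_{n+1})\ge |g(x_n)|^2/2A. \tag{1}$$

*Proof of Lemma 1.* For the quadratic part of $f$ the exact step is
$$T_0(x)=x-t_0(x)Hx,\qquad t_0(x)=|Hx|^2/(Hx\cdot H^2x).$$
Let $\lambda_*$ be the least positive eigenvalue of $H$, and let $\mathcal C$ be the cone on which $Hx\cdot H^2x>\frac12\lambda_*|Hx|^2$. We have $g(\epsilon y)/\epsilon=Hy+O(\epsilon)$ in $C^1$ on bounded sets. Hence for small $x$ in $\mathcal C$, or in the wider cone defined with $\frac14$ in place of $\frac12$, the equation $G(x,t)=0$ has exactly one root $t(x)$ in $[0,5/\lambda_*]$. By the implicit function theorem $|\nabla t|\le C/|x|$, and $T(x)=P(x,t(x))$ satisfies
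$$T=T_0+O(|x|^2),\qquad DT=DT_0+O(|x|). \tag{2}$$
Regard $T$ as defined only on the part of $\mathcal C$ in a fixed small ball. There
$$|t(x)-t(x')|\le \frac{C|x-x'|}{\max(|x|,|x'|)},\qquad |T(x)-T(x')|\le C|x-x'|. \tag{3}$$
Indeed, if $|x-x'|$ is a small fraction of the maximum, the joining segment lies in the wider cone; otherwise the boundedness of $t$ suffices.

Put $0$ in $\Sigma$, and consider an exact sequence $x_n\to0$ with no term $0$. Then $g_n=g(x_n)\ne0$. For large $n$ we have (1) and $0\le f(x_n)\le C|g_n|^2$. So $f(x_n)$ tends to zero geometrically, and by (1) so do $g_n$ and $x_n$. Set
$$e_n=g_n/|g_n|,\qquad m_n=1/t_n,\qquad \beta_n=m_n|g_{n+1}|/|g_n|.$$
Integrating the Hessian along the step gives
$$He_n=m_ne_n-\beta_ne_{n+1}+O(|x_n|+|x_{n+1}|). \tag{4}$$
Since $e_n\cdot e_{n+1}=0$, the $m_n$ and $\beta_n$ are bounded, and $m_n=e_n\cdot He_n+o(1)$. The identity $e_{n+1}\cdot He_n=e_n\cdot He_{n+1}$ gives
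$$\beta_n=\beta_{n+1}\,e_n\cdot e_{n+2}+\epsilon_n,\qquad \sum|\epsilon_n|<\infty. \tag{5}$$
Thus $\beta_{n+1}\ge\beta_n-|\epsilon_n|$, and $\beta_n$ has a limit $\beta$.

*Suppose first that $\beta=0$.* By (4) the positive numbers $m_n$ approach the spectrum of $H$, so $\liminf m_n\ge\lambda_*$. Consequently $x_n\in\mathcal C$ and $x_{n+1}=T(x_n)$ for large $n$, and $|x_{n+1}|/|x_n|\to0$. For a fixed small $\eta>0$, the sequence therefore enters the set $\Sigma_0$ of points $y_0$ with $|y_0|\le\eta$ whose iterates $y_n=T^ny_0$ are all defined and satisfy $|y_{n+1}|\le\eta|y_n|$.

Let $u_n$ and $R(y)$ be the components of $y_n$ and $g(y)-Hy$ in the sum of the negative eigenspaces of $H$. On that subspace $(I-tH)^{-1}$ has norm at most $1$ for $t\ge0$, and
$$u_n=(I-t(y_n)H)^{-1}\big(u_{n+1}+t(y_n)R(y_n)\big).$$
Since $R(y)=O(|y|^2)$, summation gives $|u_n|\le C|y_n|^2$. Subtract these equations for two points $y_0,y_0'$ of $\Sigma_0$, and use (3) and $DR=O(|y|)$. We find
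$$|u_n-u_n'|\le|u_{n+1}-u_{n+1}'|+C\eta^{n+1}|y_n-y_n'|,\qquad |y_n-y_n'|\le C^n|y_0-y_0'|,$$
with $C$ independent of small $\eta$. If $C\eta\le\frac13$, summation yields $|u_0-u_0'|\le\frac12|y_0-y_0'|$. So $\Sigma_0$ lies in a Lipschitz graph over a proper subspace and is thin.

*Now suppose that $\beta>0$.* By (5), $e_{n+2}-e_n\to0$, whence $m_{n+2}-m_n\to0$. Every limit point $(e,e',m,m')$ of $(e_n,e_{n+1},m_n,m_{n+1})$ satisfies
$$He=me-\beta e',\qquad He'=m'e'-\beta e .$$
The plane of $e,e'$ is thus invariant under $H$, with eigenvalues $\lambda<\mu$ such that $m+m'=\lambda+\mu$ and $mm'=\lambda\mu+\beta^2$. The bounded sequences $m_n+m_{n+1}$ and $m_nm_{n+1}$ have increments tending to zero and finitely many limit points. Hence they converge, and $\lambda,\mu$ do not depend on the limit point.

The ratio $|g_n|/|g_{n+2}|$ tends to $1+\lambda\mu/\beta^2$, which must be at least $1$. As $\lambda+\mu\ge0$ and $H$ is nonsingular, $\lambda$ and $\mu$ are positive. Since $m\ge\lambda$, we again have $x_{n+1}=T(x_n)$ for large $n$.

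Let $E$ be the sum of the eigenspaces of $\lambda$ and $\mu$, and let $K\subset E$ be the compact set of limit points of $x_n/|x_n|$. The polynomial $q(\nu)=(1-\nu/m)(1-\nu/m')$ does not depend on the limit point either. For $y\in K$ we have $t_0(y)=1/m$ and $t_0(T_0y)=1/m'$ for a corresponding limit point, so
$$T_0^2y=q(H)y=\kappa y,\qquad \kappa=\beta^2/(\lambda\mu+\beta^2)<1.$$

For $y'\in E$ near $y$ the iteration $T_0$ takes place in an invariant plane, with successive gradients perpendicular. So $T_0^{2j}y'=\kappa(y')^jy'$, where $\kappa(\cdot)$ is smooth and homogeneous of degree zero. It follows that $DT_0^{2j}(y)$ preserves $E$ and is bounded there, uniformly in $j$ and $y\in K$. On $E^\perp$ it equals $q(H)^j$, because $\nabla t_0$ lies in $E$ at points of $E$.

Let $E^+$ be the sum of the eigenspaces of $H$ on which $|q|>1$. It contains all the negative eigenspaces, and its orthogonal complement $E^-$ contains $E$. Denote components in these spaces by superscripts. The derivatives $DT_0^{2j}(y)$, $y\in K$, preserve both spaces and have a common bound $M\ge1$ on $E^-$. Fix $j$ so large that they expand $E^+$ by at least $4M$. By (2) and compactness there is a rational $\eta\in(0,1)$ such that, for large $n$, the point $y=x_n$ has these two properties:

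(i) $|y^+|\le\eta|y|/8$.

(ii) If $|\delta|\le\eta|y|$ and $|\delta^+|\ge|\delta^-|$, then $\Delta=T^{2j}(y+\delta)-T^{2j}(y)$ is defined, $|\Delta^+|\ge|\Delta^-|$, and $|\Delta^+|\ge2|\delta^+|$.

For (ii), note that $\Delta$ is within $\frac12|\delta|\le|\delta^+|$ of the image of $\delta$ under one of the derivatives just described.

The sequence therefore enters the set $\Sigma(E^+,j,\eta)$ of points whose orbits under $T^{2j}$ are defined, tend to $0$, and satisfy (i) and (ii) throughout. Suppose that two distinct points $y,y+\delta$ of this set had $|\delta^+|\ge|\delta^-|$. By (i),
$$|\delta|\le2|\delta^+|\le\tfrac14\eta(2|y|+|\delta|),$$
so $|\delta|\le\eta|y|$ and (ii) applies. The argument repeats for their images, and $|\delta^+|$ at least doubles each time. This is impossible, since both orbits tend to $0$. Hence $\Sigma(E^+,j,\eta)$ lies in a Lipschitz graph over $E^-$ and is thin.

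There are countably many triples $(E^+,j,\eta)$. The union of their sets with $\Sigma_0$ and $\{0\}$ is the required $\Sigma$. ∎

*Proof of Lemma 2.* We work over $\mathbb C$, with $u\cdot v=\sum u_iv_i$. Three standard facts are used [5], [6], in which "open" refers to the ordinary topology:

- A polynomial vanishing on a nonempty open part of an irreducible variety vanishes on all of it.
- A polynomial map from an irreducible variety to $\mathbb C^d$ that has rank less than $d$ on a nonempty open part has its image in a proper subvariety.
- The zero set of a nonzero holomorphic function on a connected open set, if not empty, has pure codimension one.

Let $f$ have degree $k$ and leading form $f_k$. As a polynomial in $t$, $G$ has degree $k-1$ and leading coefficient $\pm kf_k(g(x))$. This is not identically zero, because $g$ is invertible near $0$. Some irreducible factor $G_0$ of $G$ vanishes on the graph of $t(x)$, and it must involve $t$. The identity $\det DT=0$ persists when $t(x)$ is extended holomorphically. So the Zariski closure $S$ of $P(\{G_0=0\})$ is an irreducible proper subvariety of $\mathbb C^d$, and it contains $T(U)$. We show that its real points form the required set.

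For bounded $p$ and small $s$, the equation $g(X)=s(X-p)$ has a unique solution near $0$,
$$X(s,p)=-sH^{-1}p+O(s^2).$$
It is holomorphic, and its Taylor coefficients in $s$ are polynomials in $p$. For $s\ne0$ we have $P(X,1/s)=p$ and $G(X,1/s)=-sJ(s,p)$, where
$$J(s,p)=(p-X(s,p))\cdot g(p)=p\cdot g(p)+s\,H^{-1}p\cdot g(p)+\cdots. \tag{6}$$
Conversely, if $x$ is small, $t$ is large and $p=P(x,t)$ is bounded, then $x=X(1/t,p)$.

*First, $G_0$ has zeros of this kind.* Since $H$ is not a multiple of $I$, we can choose $v$ such that $f_k(v)\ne0$, $v\cdot Hv\ne0$, and $I-t_vH$ is nonsingular, where $t_v=(v\cdot v)/(v\cdot Hv)$. Let $x_\epsilon$ be the small solution of $g(x)=\epsilon v$. The polynomial in $\tau$
$$\epsilon^{-1}G(x_\epsilon,\tau/\epsilon)=v\cdot g(x_\epsilon-\tau v)$$
has a fixed nonzero leading coefficient. As $\epsilon\to0$ it tends to $v\cdot g(-\tau v)$, which has a simple root at $0$. Thus one simple root tends to $0$, while the others remain bounded and bounded away from $0$.

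The small root is $\tau=\epsilon t(\epsilon,v)$, with $t(\epsilon,v)$ holomorphic and $t(0,v)=t_v$. Along it, $\epsilon^{-1}HP$ tends to $v-t_vHv$, together with its derivative in $v$. The limiting derivative is
$$\Big(I-\frac{2Hv\,v^T}{v\cdot Hv}\Big)(I-t_vH),$$
whose determinant is $-\det(I-t_vH)\ne0$. So for small $\epsilon\ne0$, $P$ has rank $d$ on $\{G=0\}$ at the small root. Since that root is simple, only one irreducible factor of $G$ vanishes there, and it cannot be $G_0$.

The leading coefficient of $G_0$ in $t$ divides that of $G$, so $G_0(x_\epsilon,\cdot)$ has a root, which must be one of the others. Passing to a subsequence, we obtain $(s_j,p_j)\to(0,p_0)$ with $s_j\ne0$ and $G_0(X(s_j,p_j),1/s_j)=0$.

*Next, $S$ is a hypersurface missing the origin.* On a small polydisc $D\times B$ about $(0,p_0)$, every zero of $G_0(X(s,p),1/s)$ with $s\ne0$ has $p\in S$ and $J(s,p)=0$. In particular this function is not identically zero. Write it as $s^aK(s,p)$, with $a$ an integer, $K$ holomorphic and $K(0,\cdot)\not\equiv0$. The zero set $Z$ of $K$ is nonempty and of pure dimension $d$. Its part with $s=0$ has smaller dimension and so is nowhere dense in $Z$. Hence $Z\subset D\times S$, and $J=0$ on $Z$.

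It follows that $\dim S=d-1$. By equality of dimensions, $Z$ contains a nonempty open part of the product of $D$ with the regular points of $S$. By the identity theorem in $s$, every coefficient in (6) vanishes on an open part of $S$, and therefore on all of $S$:
$$J(s,p)=0\quad\text{for bounded }p\in S\text{ and small }s. \tag{7}$$
Write $S=\{h=0\}$ with $h$ irreducible. Then $h$ divides both $p\cdot g(p)$ and $H^{-1}p\cdot g(p)$, whose terms of lowest degree are $p\cdot Hp$ and $p\cdot p$. These real forms are not proportional, and the second is irreducible over $\mathbb R$. They are thus coprime over $\mathbb R$, and hence over $\mathbb C$. The part of lowest degree of $h$ divides both, so it is a constant. That is, $0\notin S$.

*Finally, the real part of $S$ is invariant.* Let $v$ now range over a small neighborhood of a point where the leading form of $h$ does not vanish. For small $\epsilon\ne0$ the roots $\tau$ of $h(x_\epsilon-\tau v)$ are bounded. They are also bounded away from $0$, because $h(0)\ne0$. For each of them $t=\tau/\epsilon$ is large and $P(x_\epsilon,t)$ is a bounded point of $S$, so (7) gives $G(x_\epsilon,t)=0$. The points $x_\epsilon$ fill an open set. Hence every irreducible factor of $h(P(x,t))$ that involves $t$ divides $G$.

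If all the irreducible factors involve $t$, then $G$ vanishes wherever $h\circ P$ does. Setting $t=0$ gives $g\cdot g=0$ on $S$, so the real points of $S$ are stationary and are fixed by every step. Otherwise some irreducible factor is independent of $t$. It divides $h(P(x,0))=h(x)$ and so is a constant multiple of $h$, whence $P(S\times\mathbb C)\subset S$. ∎

*Proof of Theorem 1.* Stationary points with nonsingular Hessian are isolated, hence countable, so it suffices to treat one of them, $\bar x$. Suppose its Hessian is negative definite. No exact step can arrive at a strict local maximizer, and no sequence of other points with nonincreasing values can converge to one. So only the starting point $\bar x$ leads to $\bar x$.

Let the Hessian be indefinite, and let $B$ be the set of starting points of exact sequences converging to $\bar x$. For any set $Y$, let $Y'$ consist of the points having an exact step into $Y\cap B$. I claim that $Y'$ is thin if $Y$ is.

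Remove repeated factors from $G$. The product of the leading coefficient and the discriminant in $t$ of the result is a nonzero polynomial in $x$, whose zero set is thin. The complement is covered by countably many balls $U$, on each of which the real roots of $G(x,\cdot)$ are given by finitely many analytic functions. Let $T$ be the map belonging to one of these functions.

If $\det DT\equiv0$, Lemma 2 shows that $T(U)$ does not meet $B$. Otherwise the zero set of the analytic function $\det DT$ is thin, and $T$ is a local diffeomorphism elsewhere, so $T^{-1}(Y)$ is thin. This proves the claim. By Lemma 1, $B\subset\Sigma\cup\Sigma'\cup\Sigma''\cup\cdots$, which proves (a).

In (b), Curry's sequence and the segments joining its terms lie in a compact set, so $g(x_n)\to0$ by (1). Also $|x_{n+1}-x_n|\to0$. Otherwise, since $f$ decreases along each segment and $f(x_n)$ converges, some limiting segment of positive length would have $f$ constant on it. The polynomial $f$ would then be constant on a line, contrary to hypothesis. The limit points of the sequence thus form a connected set of isolated stationary points. So the sequence converges, and (a) applies. ∎

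*Proof of Theorem 2.* The variables are $x=(z_1,w_1,z_2,w_2)$, and *exchange* means interchange of the indices $1$ and $2$. We build a family of sequences that move alternately in the two planes $(z_i,w_i)$, along chords of the curve $w=cz^4$. Three coefficients are left free, and are then chosen to make the propagation of small errors nilpotent.

*The polynomial.* Put $\ell_1=z_1-\rho z_2$ and $\ell_2=z_2-\rho z_1$, where $0\le\rho<1$. In the basis $\ell_1^i\ell_2^{n-i}$ of binary forms of degree $n$, a congruence modulo $\ell_2^j$ prescribes just the $j$ coefficients with $i>n-j$. Exchange reverses the order of the coefficients. So there is a unique symmetric form $F_8(z_1,z_2)$ of degree $8$ with
$$F_8\equiv z_1^8/8\pmod{\ell_2^4}$$
in which $\ell_1^4\ell_2^4$ has coefficient $1$. By symmetry $\partial F_8/\partial z_1=\ell_1^3Q$, for a quartic form $Q$ depending continuously on $\rho$. At $\rho=0$ we have $Q=z_1^4+4z_2^4$. Fix $\rho>0$ so small that $Q$ is positive definite. Minimization over $z_1$ gives $F_8\ge z_2^8/8$, so by symmetry $F_8$ is positive definite too.

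For $c>0$ define the positive numbers
$$\tau=1-\rho^2,\quad m=c(1+\rho^2+\rho^4+\rho^6),\quad a=4c-m,\quad b=m-4c\rho^6,$$
and the polynomials
$$\omega(s)=c(1-s^4)-m(1-s),\qquad \Phi(s)=F_8(s,\rho)+\tfrac12\omega(s)^2 .$$
Then $\omega(\rho^2)=0$, $\omega'(\rho^2)=b$, and
$$\Phi'(s)=(s-\rho^2)^3Q(s,\rho)+\omega(s)\omega'(s).$$
On a neighborhood of $\rho^2$ independent of $c$, both terms have the sign of $s-\rho^2$. Outside it the first has modulus at least a constant times $(1+|s|)^7$, while the second is $O(c^2(1+|s|)^7)$. We may therefore fix $c$ so small that
$$(s-\rho^2)\Phi'(s)>0\quad(s\ne\rho^2),\qquad \Phi''(\rho^2)=b^2>0. \tag{8}$$

Let $\alpha,\gamma,\psi$ be real numbers, to be determined from $\rho$ and $c$ below. Choose symmetric forms $F_{14},F_{20}$ of the indicated degrees, and a form $L$ of degree $10$, such that
$$F_{14}\equiv\tfrac27cm\,z_1^{14},\qquad F_{20}\equiv\tfrac12(\psi+\gamma^2)z_1^{18}\ell_2^2\pmod{\ell_2^3},$$
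$$L(z_1,z_2)\equiv mz_1^{10}+(\alpha+2\gamma)z_1^9\ell_2,\qquad L(z_2,z_1)\equiv\gamma z_1^9\ell_2\pmod{\ell_2^2}.$$
This is possible because the conditions prescribe distinct coefficients. With $W_i=w_i-cz_i^4$, set
$$f_0=\tfrac12W_1^2+2W_1W_2+\tfrac12W_2^2+F_8+F_{14}+F_{20}+L(z_1,z_2)W_1+L(z_2,z_1)W_2 .$$
This polynomial has degree at most $20$ and is invariant under exchange. It is stationary at $0$, with Hessian eigenvalues $3,-1,0,0$. Let $f$ be any smooth function with $f-f_0=O(|x|^{28})$.

As $r\to0$,
$$r^{-8}f(rz,r^4w)\to f_*(z,w)=\tfrac12W_1^2+2W_1W_2+\tfrac12W_2^2+F_8 \tag{9}$$
in $C^2$ on bounded sets. The only stationary point of $f_*$ is $0$. Applying (9) on the set $|z|^4+|w|=1$ shows that $0$ is an isolated stationary point of $f$.

*One step.* On the half-space $z_1>0$ introduce coordinates $r$ and $\xi=(\theta,v,\chi)$ by
$$z_1=r,\qquad z_2=\rho r+r^8\theta,\qquad W_1=r^{17}v,\qquad W_2+2W_1+L(z_2,z_1)=r^{23}\chi .$$
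The left side of the last equation is $\partial f_0/\partial w_2$. All estimates below are uniform for bounded $\xi$ as $r\to0$. We have $|x|=O(r)$ and $W_2=-r^{17}(2v+\gamma\theta)+O(r^{23})$. Differentiation, using the congruences and $\ell_2=r^8\theta$, gives
$$\begin{aligned}
f_{z_1}&=r^7+O(r^{20}),\\
f_{w_1}&=mr^{10}+r^{17}(\alpha\theta-3v)+O(r^{23}),\\
f_{z_2}&=r^{26}(\psi\theta+\alpha v-4c\rho^3\chi)+O(r^{27}),\\
f_{w_2}&=r^{23}\chi+O(r^{27}).
\end{aligned}\tag{10}$$
In the first line, the term $4cmr^{13}$ from $F_{14}$ cancels the leading term of $-4cz_1^3\,\partial f_0/\partial w_1$. In the third, the coefficient of $r^{26}$ arises as
$$(\psi+\gamma^2)\theta+(\alpha+2\gamma)v-\gamma(2v+\gamma\theta)-4c\rho^3\chi .$$

Put $\sigma_0=\tau(\alpha\theta-3v)/b$. For $|\sigma-\sigma_0|\le1$, let $\hat x$ be the point of the descent ray with $\hat z_1=\rho^2r+r^8\sigma$. It corresponds to $t=\tau r^{-6}-r\sigma+O(r^7)$. From (10) and $c-\tau m=c\rho^8$ we obtain
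$$\begin{aligned}
\hat z_2&=z_2+O(r^{20}),\\
\hat W_1&=b(\sigma-\sigma_0)r^{11}+O(r^{17}),\\
\hat W_2&=-(2v+\gamma\theta+\tau\chi)r^{17}+O(r^{21}).
\end{aligned}$$
Let $r'$ and $\xi'=(\theta',v',\chi')$ be the coordinates of the *exchanged* point $\hat x$. Then $r'=\rho r+O(r^8)$, and
$$\begin{aligned}
\rho^8\theta'&=\sigma-\rho\theta+O(r),\\
\rho^{17}v'&=-(2v+\gamma\theta+\tau\chi)+O(r),\\
(r')^{23}\chi'&=b(\sigma-\sigma_0)r^{11}+O(r^{17}).
\end{aligned}$$
In particular $\theta'$ and $v'$ are bounded. For any fixed $B$ and small $r$, there is an interval of values of $\sigma$ on which $\chi'$ passes from $-B$ to $B$ without leaving $[-B,B]$. On that interval $\sigma=\sigma_0+O(r^6)$, and (10) applies at $\hat x$ with the indices exchanged. It yields
$$g(x)\cdot g(\hat x)=\rho^7r^{33}\big[\rho^{16}b\chi'+\rho^{19}(\psi\theta'+\alpha v')+\psi\theta+\alpha v-\rho^3a\chi+O(r)\big].$$
If $B$ is chosen large and then $r$ small, the bracket changes sign on the interval. So $f$ has a stationary point along the ray there, at which
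$$\xi'=M\xi+O(r). \tag{11}$$
Here $M$ is the linear map $\xi\mapsto\xi'$ defined by
$$\begin{aligned}
b\rho^8\theta'&=\tau(\alpha\theta-3v)-b\rho\theta,\\
\rho^{17}v'&=-(2v+\gamma\theta+\tau\chi),\\
\rho^{16}b\chi'+\rho^{19}(\psi\theta'+\alpha v')&=\rho^3a\chi-\psi\theta-\alpha v .
\end{aligned}$$

To identify this point, parametrize the ray by $z_1=rs$, $s\le1$. By (10), along the ray
$$(z_2/r,\ w_1/r^4,\ w_2/r^4)=(\rho,\ c-m(1-s),\ c\rho^4), \tag{12}$$
up to an affine function of $s$ with coefficients $O(r^7)$. By (9), the restriction of $r^{-8}f$ to the ray tends to $\Phi(s)$ in $C^2$ on each fixed interval $[-R,1]$, $R>0$. By (8), for small $r$ it has exactly one stationary point in that interval, which is its strict minimizer there. So the point just found is Curry's.

*Choice of the three coefficients.* Write $U(\lambda)=\rho^{19}\lambda+1$ and $Z(\lambda)=\rho^{16}b\lambda-\rho^3a$. Up to a nonzero constant factor, the characteristic polynomial of $M$ is
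$$\det\begin{pmatrix}b(\rho^8\lambda+\rho)-\tau\alpha&3\tau&0\\ \gamma&\rho^{17}\lambda+2&\tau\\ \psi U&\alpha U&Z\end{pmatrix},$$
that is,
$$\big[b(\rho^8\lambda+\rho)-\tau\alpha\big]\big[(\rho^{17}\lambda+2)Z-\tau\alpha U\big]-3\tau\gamma Z+3\tau^2\psi U .$$
The coefficient of $\lambda^2$ does not involve $\gamma$ or $\psi$, and is affine in $\alpha$ with slope $-\tau b(\rho^{27}+\rho^{33})\ne0$. Choose $\alpha$ to make it vanish. The linear polynomials $Z$ and $U$ are independent, since their roots have opposite signs. So $\gamma$ and $\psi$ can be chosen to remove the linear and constant terms. Then $M^3=0$.

In the norm $\|\xi\|=|\xi|+2|M\xi|+4|M^2\xi|$ we have $\|M\xi\|\le\frac12\|\xi\|$. Let
$$\Omega=\{0<r<r_0,\ \|\xi\|<1\},$$
an open set with $0$ in its closure. For small $r_0$, (11) shows that Curry's step maps $\Omega$ into its exchanged copy, with $r'\le\frac12(1+\rho)r$. The exchanged function also differs from $f_0$ by $O(|x|^{28})$, so the same argument returns that copy to $\Omega$. Curry's sequence from every point of $\Omega$ therefore converges to $0$.

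*All exact steps agree.* Now take $f=f_0+N|x|^{28}$. Since $f_*$ is a positive multiple of $z_1^8$ on the $z_1$-axis, there is an $\eta>0$ such that $f_*\ge2\eta z_1^8$ on the set
$$\mathcal H=\{|z_2|\le\eta|z_1|,\ |w|\le\eta z_1^4\}.$$
Then $f_0\ge\eta z_1^8$ on $\mathcal H$ near $0$. Fix $N>0$ so large that $f\ge\eta z_1^8$ on all of $\mathcal H$.

By (12), if $R$ is large and then $r_0$ small, the part $s\le-R$ of each ray from $\Omega$ lies in $\mathcal H$. There $f\ge\eta R^8r^8$, which exceeds the initial value $r^8(\Phi(1)+o(1))$. Curry's point is thus the unique global minimizer on the ray, and the only exact successor. The same holds on the exchanged copy by symmetry. This $f$ has degree $28$ and tends to $\infty$ with $|x|$, which completes the proof. ∎

The closest earlier work concerns other choices of step. Lee, Simchowitz, Jordan and Recht [7] proved almost sure avoidance of stationary points with a negative Hessian eigenvalue for small constant steps, and asked about line searches; see also [8]. The plan of finding a local null set and pulling it back is theirs. Muşat and Boumal treated a modified Armijo rule whose steps eventually become constant [4], as well as variable steps prescribed in advance [9]. They stress that preimages of null sets must be null, and Lemma 2 takes the place of that hypothesis here. None of these results covers exact searches.

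Relation (5) is a perturbed form of Akaike's variance inequality for quadratics [10], whose dynamics Yu [11] has analyzed with invariant manifolds. The cone argument in Lemma 1 is of the classical Hadamard–Perron kind. In Theorem 2, the device of prescribing a self-similar orbit and interpolating a function follows counterexamples such as that of Mascarenhas [12]. Bolte and Pauwels [13] also make steepest descent imitate alternating minimization. The choice of $\alpha,\gamma,\psi$ is the "deadbeat" pole placement of control theory, and a nilpotent product of unstable matrices is noted in [9, Remark 2.7].

I have not settled Wolfe's conjecture for all real analytic functions. Lemma 1 and the argument of Theorem 1 suggest where to look: the remaining obstacle is a step that collapses an open set, and the proof of Lemma 2 makes essential use of polynomials.
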